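\documentclass[a4paper,oneside]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbF}{\mathbb{F}}
\newcommand{\neged}{\trianglerighteq}
\newcommand{\ang}[1]{\langle #1 \rangle}
\DeclareMathOperator{\Rk}{R}
\DeclareMathOperator{\AR}{\widetilde{R}}

\title{Products of linear polynomials \\ and the matrix multiplication exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short proof of OpenAI's bound $\omega \leq 9/4$ on the matrix multiplication exponent, over every field. We keep the untwisting lemma for semidirect sums, and include its proof. The rest of the argument is replaced by one explicit degeneration, which removes a factor from a product of linear polynomials, and one telescoping product.

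  The proof uses no spectral points, value functionals or concavity estimates. The same computation gives the known rectangular bound $\omega(a,b,c) \leq (ab+bc+ca)^2/(4abc)$ for all $a,b,c>0$.
\end{abstract}

\section{Introduction} \label{sec:intro}

The exponent $\omega$ measures the cost of multiplying large matrices over a field $\bbF$. Writing $\Rk(T)$ for the rank of a tensor $T$ and
\[ \AR(T) \coloneqq \lim_{N \to \infty} \Rk(T^{\otimes N})^{1/N} \]
for its \emph{asymptotic rank}, one has $\AR(\ang{m,m,m}) = m^\omega$, where $\ang{m,m,m}$ is the tensor of $m \times m$ matrix multiplication.

Strassen~\cite{Str69} showed that $\omega < 3$. Border rank~\cite{Bin80}, the asymptotic sum inequality~\cite{Sch81} and the laser method~\cite{Str87,CW90} eventually led to $\omega < 2.371177$~\cite{DEK26}. In October 2026, OpenAI~\cite{Ope26a} proved $\omega \leq 9/4$ over the complex numbers, and the bound was soon extended to all fields~\cite{Lu26,AvdBZ26}. That proof has four parts:
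\begin{enumerate}
  \item a lemma that separates summands sharing one mode, which Li~\cite{Li26} formulates as the \emph{untwisting lemma};
  \item an auxiliary functional on tensors, obtained by symmetrizing a point of Strassen's asymptotic spectrum~\cite{Str88};
  \item two families of degenerations, ``concavity'' and ``tripling'', for the multiplication of two polynomials of arbitrary degrees;
  \item a growth estimate for the two-dimensional array of values that the functional takes on these multiplications.
\end{enumerate}
Amanov, van den Berg and Zuiddam~\cite{AvdBZ26} work out this plan in detail. Li~\cite{Li26} and Do\u{g}an, Lysikov, Sakabe and Walter~\cite{DLSW26} replace the spectral point by variants of the Coppersmith--Winograd value, and keep the other three parts. Pass~\cite{Pas26} gives a constructive proof without functionals. He uses a four-parameter family of degenerations, combines it with its mode permutations, and raises the two degrees alternately over many rounds.

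In this note we keep only the first part. The other three are replaced by a single substitution (Proposition~\ref{prop:step}) and a single induction, which give
\begin{equation} \label{eqn:goal}
  \left( \frac{(n+1)(n+2)}{6} \right)^{2\omega} \leq n^9 \qquad \text{for all } n \geq 2,
\end{equation}
and hence $4\omega \leq 9$. The idea is to multiply many \emph{linear} polynomials, and to distribute the factors and the output among the three modes in all possible ways. The rectangular bounds of Uzna\'nski~\cite{Uzn26}, which need a separate analysis in~\cite{Uzn26,AvdBZ26}, then follow by using the three modes with unequal frequencies.

\paragraph{Notation.}
A tensor is an element of a product of three finite-dimensional spaces, its \emph{modes} $1,2,3$, whose basis vectors we treat as variables. We write $T \geq S$ (\emph{restriction}) if linear substitutions in the three modes turn $T$ into $S$. We write $T \neged S$ (\emph{degeneration}) if substitutions with coefficients in $\bbF[\lambda,\lambda^{-1}]$ turn $T$ into $S + O(\lambda)$, where $O(\lambda)$ collects positive powers of $\lambda$. We put $\ang{m} = \sum_{k=1}^m x_k y_k z_k$. For distinct modes $i,j$, we let $\ang{m}_{ij}$ be the inner product $\sum_{k=1}^m x_k y_k$, with the $x_k$ in mode $i$, the $y_k$ in mode $j$, and the remaining mode equal to $\bbF$. We also set $\ang{m}_{ii} = \ang{1}$. Thus
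\[ \ang{m}_{ij} \otimes \ang{m'}_{ij} \cong \ang{mm'}_{ij}, \qquad \ang{E,H,L} = \ang{E}_{13} \otimes \ang{H}_{12} \otimes \ang{L}_{23}. \]

By its definition, $\AR$ is submultiplicative, is at most $\Rk$, and satisfies $\AR(T^{\otimes k}) = \AR(T)^k$. We use three more classical facts, whose short proofs are recalled in Appendix~\ref{app:facts}.
\begin{itemize}
  \item[(A)] If $T \neged S$, then $\AR(T) \geq \AR(S)$.
  \item[(B)] $\AR(\ang{q} \otimes T) = q \AR(T)$ for every positive integer $q$.
  \item[(C)] $\AR(T)$ does not change when $\bbF$ is replaced by its algebraic closure.
\end{itemize}
By (C) we may assume that $\bbF$ is infinite. We fix distinct elements $\alpha_1, \alpha_2, \ldots \in \bbF$.

\subsection{Semidirect sums and linear factors} \label{subsec:overview}

Suppose that $T_1, \dots, T_m$ occupy independent subspaces of mode $i$, and also independent subspaces of another mode $j$. Following~\cite{Li26}, we call their sum a \emph{semidirect sum} and write it as $T_1 \boxplus \dots \boxplus T_m$. We say that it is \emph{split in modes $i,j$}. The remaining mode may be shared.

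\paragraph{Strassen's identity.}
Whenever $B_1 + \dots + B_n = 0$, we have
\begin{equation} \label{eqn:strassen}
  \sum_{k=1}^n B_k \, (x_0 + \lambda x_k)(\lambda^{-1} y_0 + y_k)
  = x_0 \sum_{k=1}^n B_k y_k + y_0 \sum_{k=1}^n B_k x_k + O(\lambda).
\end{equation}
When the $B_k$ are linear forms in the third mode, this is the border rank decomposition with which Strassen started the laser method~\cite{Str87}, and the limit is a semidirect sum of two tensors. The identity holds just as well when the $B_k$ are themselves tensors. Ours will be multiples of $n$ values of a tensor-valued polynomial of degree $n-2$.

\paragraph{Where $9/4$ comes from.}
To each word $w$ of length $n$ over $\{1,2,3\}$ we will attach a tensor $P_w$ of rank at most $n$. It multiplies $n-1$ linear polynomials, and the letters of $w$ say which modes hold the factors and the output. Pretend for a moment that tensors are numbers, with $\boxplus$ as addition, $\otimes$ as multiplication, and $\ang{E,H,L}$ worth its volume $EHL$. For a word $wij$ of length $n$ whose last two letters differ, our degeneration reads
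\[ \text{``} \; n \cdot P_{wij} \; \geq \; (n+1) \cdot P_{wj} + P_{wi}. \; \text{''} \]
If $wij$ is uniformly random, then so are $wj$ and $wi$, and $i \neq j$ with probability $2/3$. Nothing is lost when $i = j$. By the AM--GM inequality, the geometric mean over all words therefore grows by a factor of at least $((n+2)/n)^{2/3}$ from length $n-1$ to length $n$. These factors telescope to a quantity of order $n^{4/3}$. So rank $n$ buys volume $n^{4/3}$, which suggests $\omega/3 \leq 3/4$.

To turn this into a proof we need an AM--GM inequality for tensors (Section~\ref{sec:untwisting}) and the degeneration itself (Section~\ref{sec:linear}).

\section{Untwisting as an AM--GM inequality} \label{sec:untwisting}

Write $T \succeq S$ if $\AR(K \otimes T) \geq \AR(K \otimes S)$ for every tensor $K$. This relation is transitive, and by (A) it holds whenever $T \neged S$. Two such relations can be tensored together, by replacing one factor at a time. We can also take roots: if $T^{\otimes k} \succeq S^{\otimes k}$, then testing with $K^{\otimes k}$ shows that $T \succeq S$.

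\begin{theorem}[Untwisting lemma, AM--GM form] \label{thm:amgm}
  If $T = T_1 \boxplus \dots \boxplus T_m$ is split in modes $i,j$, then
  \[ T^{\otimes m} \succeq \ang{m}_{ij}^{\otimes m} \otimes T_1 \otimes \dots \otimes T_m. \]
\end{theorem}

This section contains no new ideas. The theorem restates the consequence of~\cite[Prop.~3.1]{Ope26a} on which the earlier proofs rest, and reading it as an AM--GM inequality is suggested in~\cite[\S1.1]{Li26}. We first prove that proposition, in the following form, by a variant of the interpolation argument of Pass~\cite[\S1.1]{Pas26}.

\begin{lemma} \label{lem:separation}
  If $S_1 \boxplus \dots \boxplus S_q$ is split in modes $i,j$, then
  \[ \ang{2q} \otimes (S_1 \boxplus \dots \boxplus S_q) \neged \ang{q}_{ij} \otimes (S_1 \oplus \dots \oplus S_q). \]
\end{lemma}
\begin{proof}
  View the summands as bilinear maps $S_h \colon X \times Y_h \to Z_h$, with $X$ corresponding to the shared mode. The left-hand side performs $2q$ independent evaluations of the map $(x, y_1, \dots, y_q) \mapsto (S_h(x,y_h))_h$. The right-hand side receives, for each $h$, a vector $x_h \in X$ and $q$ vectors of $Y_h$, which we regard as the coefficients of a polynomial $y_h(t)$ of degree less than $q$. It returns the coefficients of $S_h(x_h, y_h(t))$.

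  Let $x(t)$ be the polynomial of degree less than $q$ with $x(\alpha_h) = x_h$ for $1 \leq h \leq q$. The polynomials
  \[ z_h(t) \coloneqq S_h\bigl( x(t), \, y_h((t - \alpha_h)/\lambda) \bigr) \]
  have degree less than $2q$ in $t$, and they all have the same first argument. Hence the left-hand side computes their values at $\alpha_1, \dots, \alpha_{2q}$. By interpolation we recover each $z_h$, and from it the coefficients of $1, t, \dots, t^{q-1}$ in
  \[ z_h(\alpha_h + \lambda t) = S_h\bigl( x(\alpha_h + \lambda t), \, y_h(t) \bigr) = S_h(x_h, y_h(t)) + O(\lambda). \]
  All the maps applied to the inputs and outputs are linear, with coefficients in $\bbF[\lambda,\lambda^{-1}]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amgm}]
  Put $S = T_1 \otimes \dots \otimes T_m$. Expanding $T^{\otimes mN}$ gives a semidirect sum of $m^{mN}$ products. Zero out all but the $q = (mN)!/(N!)^m$ products that contain each $T_h$ exactly $N$ times. Each of these is isomorphic to $S^{\otimes N}$, so Lemma~\ref{lem:separation} gives
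  \[ \ang{2q} \otimes T^{\otimes mN} \neged \ang{q} \otimes \ang{q}_{ij} \otimes S^{\otimes N}. \]
  Tensor this with $K^{\otimes N}$ and apply (A) and (B), to get
  \[ 2 \AR(K \otimes T^{\otimes m})^N \geq \AR\bigl( K^{\otimes N} \otimes \ang{q}_{ij} \otimes S^{\otimes N} \bigr). \]
  The number $q$ is the largest of at most $D = (mN+1)^m$ multinomial coefficients with sum $m^{mN}$. Hence $\ang{D} \otimes \ang{q}_{ij} \geq \ang{Dq}_{ij} \geq \ang{m}_{ij}^{\otimes mN}$, and so
  \[ 2D \AR(K \otimes T^{\otimes m})^N \geq \AR\bigl( K \otimes \ang{m}_{ij}^{\otimes m} \otimes S \bigr)^N. \]
  Since $(2D)^{1/N} \to 1$ as $N \to \infty$, the theorem follows.
\end{proof}

\section{Bounds via products of linear polynomials} \label{sec:linear}

We define the tensors $P_w$ and construct the degeneration in Section~\ref{subsec:construction}, deduce the bound on $\omega$ in Section~\ref{subsec:estimating}, and treat rectangular matrices in Section~\ref{subsec:closer}.

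\subsection{Construction} \label{subsec:construction}

For a word $w = w_1 \cdots w_n$ over $\{1,2,3\}$ with $n \geq 1$, let
\[ P_w \coloneqq \sum_{k=1}^n (a_1 + \alpha_k b_1) \cdots (a_{n-1} + \alpha_k b_{n-1}) \, e_k, \]
where the variables $a_s, b_s$ belong to mode $w_s$ and the variables $e_1, \dots, e_n$ belong to mode $w_n$. Formally, $P_w$ is an element of $(\bbF^2)^{\otimes (n-1)} \otimes \bbF^n$, and its mode $i$ is the tensor product of the factors at the positions $s$ with $w_s = i$ (or $\bbF$, if there are none). Each of the $n$ terms has rank one, so
\begin{equation} \label{eqn:rank}
  \Rk(P_w) \leq n.
\end{equation}
For $n = 1$ we have $P_w \cong \ang{1}$.

\begin{proposition} \label{prop:step}
  Let $n \geq 2$, let $w$ be a word of length $n-2$, and let $i, j \in \{1,2,3\}$.
  \begin{itemize}
    \item If $i = j$, then $P_{wij} \geq P_{wi}$.
    \item If $i \neq j$, then $\ang{n}_{ij} \otimes P_{wij}$ degenerates to a semidirect sum of $n+2$ tensors, split in modes $i,j$, of which $n+1$ restrict to $P_{wj}$ and the last restricts to $P_{wi}$.
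  \end{itemize}
\end{proposition}
\begin{proof}
  Let $F(t) = \prod_{s=1}^{n-2} (a_s + t b_s)$, and put $B_k = F(\alpha_k) / \prod_{\ell \neq k} (\alpha_k - \alpha_\ell)$. Here and below, $k$ and $\ell$ range over $1, \dots, n$. By Lagrange's interpolation formula, $\sum_k B_k$ is the coefficient of $t^{n-1}$ in $F$, so
  \[ B_1 + \dots + B_n = 0. \]
  It follows that for new variables $f_k$ in any mode $o$, and for any $\ell$,
  \begin{equation} \label{eqn:omit}
    \sum_k B_k f_k \; \geq \; \sum_{k \neq \ell} B_k f_k \; \geq \; P_{wo}.
  \end{equation}
  Indeed, substituting $f_k \mapsto e_k - e_\ell$, with the convention $e_n = 0$, turns the middle tensor into $\sum_{k<n} B_k e_k$, which is $P_{wo}$ up to rescaling the $e_k$.

  Similarly, $P_{wij} \cong \sum_k B_k (u + \alpha_k v) e_k$, with $u,v$ in mode $i$ and the $e_k$ in mode $j$. Setting $u = 1$ and $v = 0$, and using \eqref{eqn:omit}, proves the first claim.

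  Now let $i \neq j$. Tensoring with $\ang{n}_{ij}$ adds an index $\ell$ in modes $i$ and $j$:
  \[ \ang{n}_{ij} \otimes P_{wij} \cong \sum_{k,\ell} B_k \, (u_\ell + \alpha_k v_\ell) \, e_{k\ell}. \]
  We leave the $B_k$ alone, and substitute new $x$-variables in mode $i$ and new $y$-variables in mode $j$:
  \begin{align*}
    u_\ell + t v_\ell &\mapsto x_0 + \lambda x_\ell + \lambda^{-1} (t - \alpha_\ell) \, x'_\ell && \text{(coefficientwise in $t$)}, \\
    e_{kk} &\mapsto \lambda^{-1} y_0 + y_k, \\
    e_{k\ell} &\mapsto \lambda \, y'_{k\ell} / (\alpha_k - \alpha_\ell) && (k \neq \ell).
  \end{align*}
  A term with $k \neq \ell$ becomes $B_k x'_\ell y'_{k\ell} + O(\lambda)$. The terms with $k = \ell$ add up to the left-hand side of Strassen's identity \eqref{eqn:strassen}. We have therefore degenerated to
  \[ \sum_{\ell=1}^n \Bigl( x'_\ell \sum_{k \neq \ell} B_k y'_{k\ell} \Bigr) + \Bigl( x_0 \sum_k B_k y_k \Bigr) + \Bigl( y_0 \sum_k B_k x_k \Bigr). \]
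  No two of the $n+2$ bracketed tensors have an $x$-variable or a $y$-variable in common, so the sum is split in modes $i,j$. By \eqref{eqn:omit}, the first $n+1$ of them restrict to $P_{wj}$ and the last one restricts to $P_{wi}$.
\end{proof}

\begin{remark} \label{rem:pass}
  The closest earlier statement is Pass's packing~\cite[Thm.~3.1]{Pas26}, which generalizes the tripling degeneration~\cite[Lem.~4.2]{Ope26a}. If all the factors of $F$ lie in the shared mode, the second claim of Proposition~\ref{prop:step} amounts to the smallest case of that packing ($b = t = 1$ in his notation), obtained here by a different substitution. Our point is that the degeneration never touches $F$, so $F$ may be spread over all three modes. This lets the smallest case be iterated on its own.
\end{remark}

\subsection{Estimating the exponent} \label{subsec:estimating}

\begin{theorem} \label{thm:main}
  Over every field, $\omega \leq 9/4$.
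\end{theorem}
\begin{proof}
  For every word $wij$ of length $n \geq 2$, we have
  \begin{equation} \label{eqn:one-word}
    \bigl( \ang{n}_{ij} \otimes P_{wij} \bigr)^{\otimes (n+2)} \succeq \ang{n+2}_{ij}^{\otimes (n+2)} \otimes P_{wj}^{\otimes (n+1)} \otimes P_{wi}.
  \end{equation}
  For $i = j$ this follows from the first claim of Proposition~\ref{prop:step}, and for $i \neq j$ from the second claim and Theorem~\ref{thm:amgm}. Put
  \[ G_n \coloneqq \bigotimes_{w \in \{1,2,3\}^n} P_w, \qquad M(m) \coloneqq \bigotimes_{i,j \in \{1,2,3\}} \ang{m}_{ij} \cong \ang{m^2, m^2, m^2}. \]
  As $wij$ runs over all words of length $n$, each of $wj$ and $wi$ runs three times over all words of length $n-1$. So tensoring all the relations \eqref{eqn:one-word} and taking the $(n+2)$-th root gives
  \begin{equation} \label{eqn:recursion}
    M(n)^{\otimes 3^{n-2}} \otimes G_n \succeq M(n+2)^{\otimes 3^{n-2}} \otimes G_{n-1}^{\otimes 3}.
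  \end{equation}
  Since $M(m) \otimes M(m') \cong M(mm')$, this telescopes to
  \begin{equation} \label{eqn:telescoped}
    M(n!)^{\otimes 3^{n-2}} \otimes G_n \succeq M\bigl( (n+2)!/6 \bigr)^{\otimes 3^{n-2}}.
  \end{equation}
  Indeed, for $n = 2$ this is \eqref{eqn:recursion}, as $G_1 \cong \ang{1}$. For $n > 2$, tensor \eqref{eqn:recursion} with $M((n-1)!)^{\otimes 3^{n-2}}$, and apply the cube of \eqref{eqn:telescoped} for $n-1$ to the right-hand side.

  Now $\AR(M(m)) = m^{2\omega}$, and $\AR(G_n) \leq n^{3^n}$ by \eqref{eqn:rank}. Taking asymptotic ranks in \eqref{eqn:telescoped}, and then $3^{n-2}$-th roots, we obtain
  \[ (n!)^{2\omega} \cdot n^9 \geq \bigl( (n+2)!/6 \bigr)^{2\omega}. \]
  This is \eqref{eqn:goal}, and letting $n \to \infty$ gives $4\omega \leq 9$.
\end{proof}

\subsection{A closer look} \label{subsec:closer}

The only symmetry used in the proof of Theorem~\ref{thm:main} is that the last two letters of a word range over the same alphabet. The three modes need not be equally represented in that alphabet.

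\paragraph{Rectangular matrices.}
Let $\omega(a,b,c)$ be the exponent of multiplying an $m^a \times m^b$ matrix by an $m^b \times m^c$ matrix. It is nondecreasing in each argument and homogeneous of degree one, and $\AR(\ang{m^a,m^b,m^c}) = m^{\omega(a,b,c)}$ for positive integers $a,b,c,m$. We recover the following bound of Uzna\'nski~\cite[Thm.~1.1]{Uzn26}, which is proved for arbitrary fields in~\cite[Thm.~1.2]{AvdBZ26}.

\begin{corollary} \label{cor:rect}
  Over every field, and for all real $a,b,c > 0$,
  \[ \omega(a,b,c) \leq \frac{(ab+bc+ca)^2}{4abc}. \]
\end{corollary}
\begin{proof}
  By homogeneity, monotonicity and the continuity of the right-hand side, we may assume that $a,b,c$ are integers. Use an alphabet of $s = ab+bc+ca$ letters, of which $ab$ stand for mode $1$, $bc$ for mode $2$ and $ca$ for mode $3$. Relation \eqref{eqn:one-word} holds for words over this alphabet, each letter being read as its mode. Define $G_n$ and $M(m)$ as before, as products over all words of length $n$ and over all ordered pairs of letters. Then
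  \[ M(m) \cong \ang{m^a, m^b, m^c}^{\otimes 2abc}, \qquad \AR(G_n) \leq n^{s^n}, \]
  and \eqref{eqn:recursion} and \eqref{eqn:telescoped} hold with $s$ in place of $3$. Hence $((n+1)(n+2)/6)^{2abc \, \omega(a,b,c)} \leq n^{s^2}$ for all $n \geq 2$, and so $4abc \, \omega(a,b,c) \leq s^2$.
\end{proof}

At $c = ab/(a+b)$ the bound equals the trivial lower bound $a+b$. By monotonicity, $\omega(a,b,c) = a+b$ whenever $c \leq ab/(a+b)$, which is the other case of the cited theorems. In particular, $\omega(1,1,1/2) = 2$.

\section*{Background and attribution}

\paragraph{Background.}
None of the bounds in this note is new. The use of polynomial multiplication and the separation of a shared mode are due to OpenAI~\cite{Ope26a}. The language of semidirect sums is Li's~\cite{Li26}. That untwisting applies to Strassen's tensor, where it gives $\omega < 2.322$, is observed in~\cite{AvdBZ26,Li26,DLSW26}. Our debts to Pass~\cite{Pas26} are described before Lemma~\ref{lem:separation} and in Remark~\ref{rem:pass}. What this note contributes is the argument of Section~\ref{sec:linear}: the tensors indexed by words, the removal of one linear factor by Strassen's identity, and the product over all words that closes the recursion.

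\paragraph{Related writings.}
Further expositions are due to Shpilka~\cite{Shp26}, who gives an explicit algorithm, and to Filmus, who works with the classical value (see~\cite[\S1.4]{DLSW26}). Tensors with more than three modes are treated by Zhou~\cite{Zho26}, who extends the polynomial multiplication method to them and reports concurrent work of Khoruzhii, and in a later OpenAI manuscript~\cite{Ope26b}. We know these works only from excerpts or from descriptions by others. The comparison in the introduction does not cover them, and we claim no priority for considering products of several polynomials.

\appendix

\section{Three classical facts} \label{app:facts}

For completeness, we prove the facts (A)--(C) from Section~\ref{sec:intro}. The first argument is Bini's~\cite{Bin80}, and the other two go back to Sch\"onhage~\cite{Sch81}; see also~\cite{Str88}.

\paragraph{(A) Degenerations.}
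The $N$-th tensor powers of the three substitutions turn $T^{\otimes N}$ into $S^{\otimes N} + O(\lambda)$, and each of them involves $O(N)$ powers of $\lambda$. Extracting the coefficient of $\lambda^0$ writes $S^{\otimes N}$ as a sum of $O(N^2)$ restrictions of $T^{\otimes N}$. Thus $\Rk(S^{\otimes N}) \leq O(N^2) \Rk(T^{\otimes N})$, and we take $N$-th roots.

\paragraph{(B) Independent copies.}
The inequality $\leq$ is submultiplicativity. For the converse, let $T \neq 0$, and put $r = \Rk(\ang{q^N} \otimes T^{\otimes N}) \geq q^N$ and $d = \lceil r/q^N \rceil$. Then $\ang{q^N} \otimes T^{\otimes N} \leq \ang{q^N} \otimes \ang{d}$. Using this $k$ times gives $T^{\otimes Nk} \leq \ang{q^N} \otimes T^{\otimes Nk} \leq \ang{q^N d^k}$. Letting $k \to \infty$ shows that $\AR(T)^N \leq d \leq 2r/q^N$. Now take $N$-th roots and let $N \to \infty$.

\paragraph{(C) Field extensions.}
Extending the field cannot increase rank. Conversely, a decomposition of $T^{\otimes N}$ into $r$ rank-one terms over the algebraic closure is defined over an extension of some finite degree $d$. Take its $k$-th tensor power, expand all coefficients in an $\bbF$-basis of that extension, and apply an $\bbF$-linear projection of the extension onto $\bbF$. This shows that $T^{\otimes Nk}$ has rank at most $d^3 r^k$ over $\bbF$. Hence $\AR(T) \leq r^{1/N}$ over $\bbF$, and we let $N \to \infty$.

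\end{document}
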